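# TOLLED HIGHWAYS: THE SAMPLE COST OF OFF-POLICY LEARNING IS SET BY THE STITCHES, NOT BY THE HORIZON

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multi-step off-policy methods aim to make the cost of learning independent of the reward delay. Yet the minimax sample complexity of finite-horizon offline reinforcement learning grows linearly with the horizon, even when returns lie in $[0,1]$. We show that the cost is incurred only where trajectories are stitched together. Define the *resistance* $\rho$ of a policy as the expected sum of inverse visit counts at the points where it enters or leaves a behavioral policy. We add tolls at these points to the Highway backup. The resulting algorithm competes with every stitched policy up to an error $O(\sqrt{\rho\log(NH)})$, for $N$ rollouts and horizon $H$. The environment may be stochastic and have infinitely many states. No coverage is assumed between stitches, no importance sampling is used, and the running time is nearly linear in the data. In particular, $\widetilde O(K/\epsilon^2)$ visits per stitching point suffice for $K$ stitches. We prove a matching lower bound, and show that Highway Q-Learning without tolls can need $\Omega(H)$ rollouts even when one behavioral policy is optimal.

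## 1 INTRODUCTION

Off-policy reinforcement learning (RL) can improve on its data by *stitching*: it follows one behavioral policy for a while and then changes to another. Highway RL (Wang et al., 2024) builds this into a Bellman operator, which maximizes over behavioral policies and lookahead depths. In its toy experiments, the number of episodes needed hardly changes as the reward is delayed. Its theory concerns exact expectations, however, and leaves the model-free case open.

Existing statistical theory does not explain the observation. With returns in $[0,1]$, $S$ states per time step and concentrability $C^*$, the minimax number of episodes is $\widetilde\Theta(HSC^*/\epsilon^2)$ (Xie et al., 2021; Li et al., 2024). The algorithms that attain it subtract a confidence bonus at every step. Their guarantees therefore pay for the whole horizon, even if the behavior needs correcting only a few times per episode. Monte Carlo evaluation of the behavioral policies does not pay for the horizon, but it cannot stitch.

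Here we determine what stitching costs. Our algorithm pays for uncertainty when it enters or leaves a highway, and pays nothing while it stays on one. We prove the following: 1) It competes with all stitched policies at once, with an error that depends on visit counts only at their stitches; 2) This error is optimal in the worst case, and both entries and exits must be counted; 3) Without the tolls, the number of rollouts needed can be linear rather than logarithmic in $H$. The main tool is a random-forest representation of the error of an empirically chosen stopping rule.

## 2 PRELIMINARIES

We consider an episodic Markov Decision Process (MDP) with a countable state space and a finite action space. An action produces a random nonnegative reward, together with a next state or the end of the episode, $\bot$. Episodes last at most $H$ steps. From every state, every policy has a return in $[0,1]$ almost surely.

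Each state has a known *rank*, a real number that strictly increases along transitions. Every finite-horizon MDP has this form once time is included in the state. No time-homogeneity is assumed.

The Markov behavioral policies $\widehat\Pi=\{\pi_1,\dots,\pi_M\}$ may be stochastic and are fixed before the data are drawn. The learner need not know their action probabilities, but its output policy may call them. The data are two independent batches of $N$ independent rollouts. In each batch, rollout $i$ draws a start state and a recorded label $m$ from an arbitrary distribution $\mu_i$, and follows $\pi_m$ to the end.

A rollout is a Markov chain on *nodes*,
$$(s,m)\to(s,a,m)\to(s',m)\to\cdots\to\bot .$$
We call $(s,m)$ a state node and $(s,a,m)$ an action node. Both are *at* $s$. The *traffic* $\nu(z)$ is the expected number of rollouts in one batch that visit node $z$. With $T\triangleq 2NH$,
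$$\nu(z)\le N,\qquad \textstyle\sum_z\nu(z)\le T. \tag{1}$$

Let $\mathcal B$ and $\mathcal B^\pi$ be the Bellman optimality and expectation operators. The Highway operator is $\mathcal GV=\max_{\pi\in\widehat\Pi}\max_{n\in\mathcal N}(\mathcal B^\pi)^n\mathcal BV$, where the set of depths $\mathcal N$ contains $0$. Highway Q-Learning is its empirical version:
$$Q(s,a)\leftarrow\max_m\max_{n\in\mathcal N}\ \widehat{\mathbb E}^{(m)}_{s,a}\Big[\sum_{t=0}^n r_t+\max_{a'}Q(s_{n+1},a')\Big]. \tag{2}$$
The average is over the rollouts that visit $(s,a,m)$, and labels with no such rollout are omitted.

## 3 TOLLED HIGHWAY REINFORCEMENT LEARNING

A *stitched policy* $\sigma$ begins at a state $s$ by entering some node $z_0$ at $s$. It then follows the chain above. Whenever it arrives at a state node $y=(s',m)$, it may stay on the highway, or it may exit at $y$ and enter another node at $s'$. Entering $(s',m')$ hands control to $\pi_{m'}$. Entering $(s',a,m')$ forces action $a$ and then hands control to $\pi_{m'}$.

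These decisions may be randomized and may depend on the whole history. Every policy can be written in this way, by forcing an action at each step. We write $V^\sigma(s)$ for the expected return.

Let $y_1\to z_1,\ y_2\to z_2,\dots$ be the stitches made during an episode. The *resistance* of $\sigma$ is
$$\rho^\sigma(s)\triangleq\mathbb E\Big[\frac1{\nu(z_0)}+\sum_{j\ge1}\Big(\frac1{\nu(y_j)}+\frac1{\nu(z_j)}\Big)\Big]. \tag{3}$$
The stitches add like resistors in series. The stretches between them contribute nothing, however long or rarely visited they are.

Fix $\delta\in(0,1)$, and set $\ell\triangleq\ln(30T^3/\delta)$ and $\Lambda\triangleq1200\,\ell$. The constants are not optimized.

**Theorem 1** *(Sample Cost of Stitching) The algorithm of Section 4 returns a stitched policy $\hat\sigma$ and a function $\underline V$. With probability at least $1-\delta$, the following hold for all states $s$:*

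*1) (Certificate) $V^{\hat\sigma}(s)\ge\underline V(s)$;*

*2) (Oracle inequality) For every stitched policy $\sigma$ of finite resistance,*
$$\underline V(s)\ \ge\ V^\sigma(s)-17\sqrt{\Lambda\,\rho^\sigma(s)\,V^\sigma(s)}. \tag{4}$$

Appendix A contains the proofs. The horizon enters eq. (4) only through the logarithm $\Lambda$. The numbers of states, actions and behavioral policies do not appear. The algorithm is told neither the traffic nor the number or location of the useful stitches. Table 1 compares the guarantees.

| Method | Error, omitting logarithms | Coverage used |
|---|---|---|
| Pessimistic Value Iteration (Li et al., 2024) | $\sqrt{HSC^*/N}$ | Every step of the target policy |
| Highway Q-Learning | Can exceed $0.09$ with $H/2$ rollouts per policy (Theorem 3) | Fails with full coverage |
| **Tolled Highway Learning** | $\sqrt\rho$, and so $\sqrt{K/n}$ for $K$ stitches with traffic $n$ | Stitches only |
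| Any method | $\Omega(\min\{1,\sqrt\rho\})$ in the worst case (Theorem 2) | |

Table 1: Guarantees for returns in $[0,1]$.

## 4 ALGORITHM

**Tolled Highway Learning** has four steps.

**1. Hubs.** Let $c(z)$ count the rollouts of the first batch that visit $z$. The *hubs* are $\mathcal J=\{z:c(z)\ge\Lambda\}$. Put $n(z)=\lfloor c(z)/5\rfloor$.

**2. Multi-step returns.** For each hub $z$, take the first $n(z)$ rollouts of the second batch that visit $z$. For the $i$-th of these, let $Y_{z,i}$ be the next hub it visits, or $\bot$ if there is none. Let $R_{z,i}$ be the reward collected on the way. If some hub has too few visitors, return any policy and $\underline V=0$.

**3. Tolled backups.** For each power of two $\eta\in[\frac1{2N},\frac12]$, define the *toll*
$$b(z)\triangleq\frac{3\Lambda}{\eta\,c(z)}.$$
Sweep the hubs once in decreasing rank, taking action nodes before state nodes, and compute
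$$
\begin{aligned}
U(z)&=\frac1{n(z)}\sum_{i=1}^{n(z)}\big[R_{z,i}+W(Y_{z,i})\big],\\
\widehat V_\eta(s)&=\max\Big\{0,\ \max_{z\in\mathcal J\text{ at }s}\,[U(z)-b(z)]\Big\},\\
W(y)&=\max\big\{U(y),\ \widehat V_\eta(s)-b(y)\big\}\quad\text{for }y=(s,m).
\end{aligned}\tag{5}
$$
Here $W=U$ at action nodes and $W(\bot)=0$.

The policy $\hat\sigma_\eta$ exits exactly at the hubs with $W(y)>U(y)$. At the start and after each exit, it enters a hub attaining $\widehat V_\eta(s)$, with ties broken by a fixed rule. If $\widehat V_\eta=0$ at the start state, it enters any node.

**4. Output.** Set $\underline V(s)=\max_\eta(1-\eta)\widehat V_\eta(s)$. From start state $s$, the policy $\hat\sigma$ runs $\hat\sigma_\eta$ for a maximizing $\eta$.

Unrolling eq. (5) gives a maximum over behavioral policies and lookaheads, as in the Highway operator. The lookahead is now a stopping rule, returns are pooled at hubs, and both ends of a highway are tolled. Including sorting, the algorithm takes $O(T\log T)$ operations.

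## 5 THEORETICAL ANALYSIS

First, we specialize Theorem 1.

**Corollary 1** *(Consequences) On the event of Theorem 1:*

*1) (Few stitches) Suppose $\sigma$ makes at most $K$ entries in expectation, and all its entries and exits have traffic at least $n$. Then $V^{\hat\sigma}(s)\ge V^\sigma(s)-17\sqrt{2\Lambda K/n}$.*

*2) (Safe improvement) For every $m$, $V^{\hat\sigma}(s)\ge V^{\pi_m}(s)-17\sqrt{\Lambda/\nu(s,m)}$.*

*3) (Sparse corrections) Suppose all rollouts follow $\pi_1$ from $s$. Let the Markov policy $\pi$ be deterministic on a finite set $\mathcal C$ of states and equal to $\pi_1$ elsewhere. Suppose the visit probabilities satisfy $d^\pi(x)\le C^*d^{\pi_1}(x,\pi(x))$ for $x\in\mathcal C$. Then*
$$V^{\hat\sigma}(s)\ge V^\pi(s)-17\sqrt{\Lambda(1+2C^*|\mathcal C|)/N}.$$

Taking $\mathcal C$ to be all $HS$ states recovers the known minimax rate. Point 3 replaces $HS$ by the number of states at which the behavior must be corrected. Point 1 does not even limit that number, as long as each episode meets few of them.

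Point 1 also gives a model-free counterpart of Highway Value Iteration. Some policy with at most $2k$ entries has value at least $(\mathcal G^k0)(s)$. If its entries and exits have traffic at least $n$, the learner matches $k$ exact Highway iterations up to $O(\sqrt{\Lambda k/n})$, whatever the lookahead depths.

Next, we show that resistance is the right quantity. *Regret* is the optimal value minus the value of the learned policy.

**Theorem 2** *(Lower Bounds)*

*1) Let $n_1,\dots,n_K\ge1$ and $B\ge2$ be integers, and put $\rho_0=\sum_j1/n_j$. There is a family of problems with $H=K+1$ and $N=B\sum_jn_j$, each having an optimal stitched policy of resistance in $[\rho_0,3\rho_0]$. Every algorithm has expected regret at least $\frac1{80}\min\{1,\sqrt{\rho_0\ln B}\}$ on some member.*

*2) Let $n\ge1$ be an integer and $\zeta>0$. There is a family of problems, each having an optimal policy with at most one stitch. Its exits have traffic $n$, and its entry terms in eq. (3) total at most $\zeta$. Every algorithm has expected regret at least $1/(40\sqrt n)$ on some member.*

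Thus the order $\sqrt\rho$ is necessary for every profile of counts. Taking $B$ large shows that the logarithmic factor cannot be dropped. Point 2 shows that the exit terms cannot be dropped either.

Then, we compare with the original update.

**Theorem 3** *(Comparison to Highway Q-Learning) For every $H\ge2$ there is an MDP with $H$ states and two behavioral policies, one of them optimal, with the following property. Given $n\le H/2$ rollouts of each policy from the start state, the greedy policy for the limit of eq. (2) has regret at least $0.09$ with probability at least $1-(3/4)^n$.*

On the same MDP, our error is $O(\sqrt{\log(H/\delta)/n})$ by Corollary 1.

Finally, we outline the proof of the certificate. Sampling errors along a highway must cancel, since nothing is paid for them. But the learner chooses its exits after seeing those errors, and there are exponentially many exit sets.

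We write the accumulated error as an average, over random trees, of the error summed over a pruned tree. Each cut in a tree carries the full traffic of its hub, and hence a toll of order $\ell/\eta$. This pays for naming the cut in a union bound, however rare or common the hub is.

## 6 RELATED WORK

Maximizing over policies and lookahead depths is the idea of Wang et al. (2024). Recent multi-step methods use inequality constraints (Abraham et al., 2026), expectiles (Ghanem & Ghogho, 2026) or gates (Daley, 2026; Xu et al., 2026). They address the off-policy bias of multi-step targets. Our question is how many rollouts are needed.

The closest algorithms restrict departures from the behavior. Laroche et al. (2019) keep the baseline policy at rarely visited pairs. Sharma et al. (2025) plan in a semi-MDP on frequently visited decision points, which anticipates our hubs. Their safety bounds carry a factor of the effective horizon beyond the scale of the return. Liu et al. (2023) budget the number of counterfactual decisions, and Harb et al. (2018) charge for changing options. To our knowledge, none of these works gives a bound like eq. (4).

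Minimax and instance-dependent bounds for offline RL add up uncertainty over all steps of the target policy (Xie et al., 2021; Yin & Wang, 2021; Li et al., 2024). Horizon-free bounds are known for time-homogeneous MDPs (Wang et al., 2020; Ren et al., 2021). They grow with the number of distinct states or the inverse of the smallest occupancy, which are at least of order $H$ when states are time-indexed. Kumar et al. (2022) study tasks with few critical states. Cheikhi & Russo (2023) quantify the benefit of pooling trajectories for policy evaluation.

Our proofs borrow several tools. Fixing sample sizes from a first batch follows Li et al. (2024). Assembling artificial trajectories follows Fonteneau et al. (2013) and Wang et al. (2020). Averaging over permutations goes back to Hoeffding (1963), and the logarithmic transform is in the spirit of Catoni (2012). Random parents are the device behind voter-model duality (Holley & Liggett, 1975). What we add is the use of the resulting forest to control data-dependent exits.

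## 7 CONCLUSIONS

We showed that the statistical cost of stitching is the square root of a resistance, and that a tolled Highway backup attains it in nearly linear time. The reward delay costs at most a logarithm. The result needs ranked states, and behavioral policies that can be called at deployment and were not trained on the rollouts being analyzed. It remains open to pool visits across time in cyclic MDPs, to reuse adaptively collected data, and to allow function approximation.

## A THEOREM PROOFS

### A.1 COUNTS AND TAPES

If $X$ is a sum of independent $[0,1]$-valued variables, then
$$\mathbb Ee^X\le e^{2\mathbb EX},\qquad \mathbb Ee^{-X}\le e^{-\mathbb EX/2},\qquad \mathbb Ee^{-\eta X}\le e^{-\eta(1-\eta)\mathbb EX}. \tag{6}$$

**Lemma 1** *Let $k(z)$ be the visit counts of independent rollouts, with means $\bar k(z)$ summing to at most $T$. With probability at least $1-5Te^{-\ell}$, every node satisfies $\bar k(z)/2-\ell<k(z)<2\bar k(z)+\ell$.*

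*Proof:* A rollout visits a node at most once, so eq. (6) applies. Markov's inequality for $e^k-1$ gives
$$\Pr[k\ge2\bar k+\ell]\le\frac{e^{2\bar k}-1}{e^{2\bar k}(e^\ell-1)}\le4\bar ke^{-\ell}.$$
The lower deviation has probability at most $e^{-\ell}$ and is impossible unless $\bar k\ge1$. Its probability is therefore at most $\bar ke^{-\ell}$. Sum over $z$. $\square$

Through Appendix A.4, we condition on a first batch that satisfies Lemma 1. The hubs are then fixed, $|\mathcal J|\le T$, and
$$c(z)/3\le\nu(z)\le3c(z)\ \text{ for hubs},\qquad \nu(z)<3\Lambda\ \text{ for other nodes}. \tag{7}$$
Order the hubs by rank, with state nodes before action nodes at equal rank.

A *segment* from a hub $z$ is the path of the node chain, including rewards, up to the next hub or $\bot$. Call its law $P_z$. A segment always leads to a later hub or to $\bot$. Give every hub an independent infinite *tape* of i.i.d. segments, and let $\mathcal D$ denote all the tapes.

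Suppose walkers run one after another, each taking the first unread segment whenever it departs from a hub. Before its first hub, a walker uses fresh randomness. The next entry to be read is determined by the past, and its content is independent of the past. By the strong Markov property, the walkers are independent true trajectories. This also holds for walkers that stitch between hubs.

We generate the second batch in this way. By Lemma 1, except with probability $5Te^{-\ell}$, the number of visitors to each hub exceeds
$$\nu/2-\ell>(c-\ell)/4-\ell\ge c/5 .$$
The algorithm then uses exactly the first $n(z)$ entries of each tape, which we call the *recorded* segments. From now on, we define eq. (5) from these entries on the whole probability space.

We will also *shuffle* the recorded segments, by an independent uniform permutation at each hub. *Cyclic walkers* read the shuffled tapes with positions taken modulo $n(z)$. Two facts are immediate.

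**(F1)** Given $\mathcal D$, suppose a position on the tape of $z$ is determined by the shuffles at earlier hubs and by independent randomness. The entry in that position is uniform among the recorded segments of $z$, conditionally on those shuffles and that randomness.

**(F2)** Without conditioning on $\mathcal D$, the shuffled tapes have the same law as the original ones. Hence cyclic walkers coincide with independent true trajectories, unless the latter depart more than $n(z)$ times from some hub $z$.

### A.2 PROOF OF THE CERTIFICATE

Fix $\eta$, and let $\mathcal E$ be the set of hubs at which $\hat\sigma_\eta$ exits. Let $u(z)$ be its true expected future return on departing from $z$. Let $w(y)$ be its true expected future return on arriving at $y$, with $w(\bot)=0$. For a segment from $P_z$ with reward $R$ and endpoint $Y$,
$$u(z)=\mathbb E_{P_z}[R+w(Y)],\qquad R+w(Y)\le1\ \text{ a.s.}$$

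Put $\kappa=\eta/(1-\eta)\le1$ and $\phi(v)=\eta^{-1}\ln(1+\kappa v)$. On $[0,1]$ we have $\phi'\ge1$ and $\phi(v)\le v/(1-\eta)$. Define the *score* of a segment from $z$ by
$$\xi_z(R,Y)\triangleq R+\phi(w(Y))-\phi(u(z)).$$
Since $R+\phi(w(Y))\le\phi(R+w(Y))$, we have
$$e^{\eta\xi_z}\le\frac{1+\kappa(R+w(Y))}{1+\kappa u(z)},\qquad\text{so}\qquad \mathbb E_{P_z}e^{\eta\xi_z}\le1,\quad \eta\xi_z\le1. \tag{8}$$

All decisions after a departure from $z$ are made at states of higher rank. Therefore **the function $\xi_z$ depends only on tapes of higher rank**. Shuffling those tapes does not change it.

Define, backward in the order of the hubs,
$$X(z)=\frac1{n(z)}\sum_{i=1}^{n(z)}\big[\xi_z(R_{z,i},Y_{z,i})+X^-(Y_{z,i})\big],\qquad
X^-(y)=\begin{cases}0&y=\bot,\\-b(y)&y\in\mathcal E,\\X(y)&\text{otherwise.}\end{cases}\tag{9}$$
This is the score accumulated along one highway, less the exit toll.

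**Lemma 2** *(Forest Lemma) With probability at least $1-18T^2e^{-\ell}$, we have $X(z)\le b(z)$ for every hub $z$ and every $\eta$ in the grid.*

*Proof:* **Step 1: auxiliary traffic.** For each $i\le N$, independently with probability $1/100$, launch a cyclic walker from $\mu_i$. These walkers never stitch. Let $k(y)$ count their visits to hub $y$, so that $\sum_yk(y)\le T$. Let $G$ be the event
$$c(y)/1200\le k(y)\le c(y)/10\quad\text{for all hubs }y.$$
True trajectories launched in this way have mean counts $\nu/100$. By eq. (7), every hub satisfies $\nu/200-\ell\ge c/1200$ and $\nu/50+\ell\le c/10$. Lemma 1 and (F2) thus give $\Pr[G^c]\le5Te^{-\ell}$. On $G$,
$$k(y)\le\lfloor n(y)/2\rfloor,\qquad \eta\,k(y)b(y)\ge3\ell. \tag{10}$$

Let $S(y)$ be the sum of the scores in the shuffled positions $\lfloor n(y)/2\rfloor+1,\dots,\lfloor n(y)/2\rfloor+k(y)$, taken modulo $n(y)$. On $G$, the walkers read only the first half of the shuffled recorded segments, and $S(y)$ reads only the second half.

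**Step 2: the forest.** Every hub $y$ with $k(y)>0$ picks one of its visitors uniformly, using an independent uniform variable. The hub that this visitor last departed from, if any, is the *parent* of $y$. Parents are earlier in the order, so this defines a forest.

Fix $\eta$ and a hub $z$. For $F\subseteq\mathcal J\setminus\{z\}$, let $O(F)$ be the subtree rooted at $z$ after deleting every descendant of $z$ that lies in $F$, together with its own descendants. Put $O=O(\mathcal E\setminus\{z\})$. Let $\partial$ be the set of hubs in $\mathcal E$ whose parent is in $O$. Then $O=O(\partial)$. Define
$$Z\triangleq\sum_{y\in O}S(y)-\sum_{y\in\partial}k(y)b(y).$$

**Step 3: an exact identity.** Write $\mathbb E_{\mathcal D}$ for expectation given the tapes. We claim that
$$\mathbb E_{\mathcal D}Z=X(z)\,\mathbb E_{\mathcal D}k(z). \tag{11}$$
The count $k(y)$ and the event $y\in O$ do not depend on the shuffles at $y$ or at later hubs. By (F1) and eq. (9),
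$$\mathbb E_{\mathcal D}\Big[\mathbf 1_{y\in O}\Big(S(y)+\sum_{\text{walkers leaving }y}X^-(\text{endpoint})\Big)\Big]=\mathbb E_{\mathcal D}\big[\mathbf 1_{y\in O}\,k(y)X(y)\big]. \tag{12}$$
Let $a(y)$ count the walkers that arrive at $y$ directly from a hub of $O$. Then $a(z)=0$. For $y\ne z$, the uniform choice of parent gives
$$\mathbb E_{\mathcal D}\,a(y)=\mathbb E_{\mathcal D}\big[\mathbf 1_{y\in O\cup\partial}\,k(y)\big].$$
Sum eq. (12) over $y$. The endpoint terms on the left add up to
$$\sum_yX^-(y)\,\mathbb E_{\mathcal D}\,a(y)=\mathbb E_{\mathcal D}\Big[\sum_{y\in O\setminus\{z\}}k(y)X(y)-\sum_{y\in\partial}k(y)b(y)\Big].$$
Cancelling the sum over $O\setminus\{z\}$ from both sides proves eq. (11).

**Step 4: an exponential moment.** We now stop conditioning on $\mathcal D$. Let $\mathcal H$ be generated by the launches, the walkers' paths to their first hubs, the uniform variables of Step 2, and the first $\lfloor n(y)/2\rfloor$ shuffled entries at every hub $y$.

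The event $G$ belongs to $\mathcal H$: one can process the hubs in order, and only first halves are read until a bound is violated. On $G$, the counts and the forest are determined by $\mathcal H$. Given $\mathcal H$, the entries of the second halves are independent with laws $P_y$.

For a fixed set $F$, we have on $G$
$$\mathbb E\Big[\prod_{y\in O(F)}e^{\eta S(y)}\ \Big|\ \mathcal H\Big]\le1. \tag{13}$$
To see this, integrate over the second half at the earliest hub $y\in O(F)$, holding everything else fixed. Neither the function $\xi_y$ nor the other factors depend on these entries. By eq. (8), the factor at $y$ integrates to at most one. Repeat with the next hub.

By eq. (10) and $O=O(\partial)$, on $G$ we have
$$e^{\eta Z}\le\sum_Fe^{-3\ell|F|}\prod_{y\in O(F)}e^{\eta S(y)}.$$
Thus eq. (13) gives $\mathbb E[\mathbf 1_Ge^{\eta Z}]\le(1+e^{-3\ell})^T\le2$. Consequently $\mathbb E\exp(\eta Z\mathbf 1_G)\le3$.

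**Step 5: conclusion.** By the inequalities of Jensen and Markov, except with probability $3e^{-\ell}$,
$$\mathbb E_{\mathcal D}[\eta Z\mathbf 1_G]\le\ln\mathbb E_{\mathcal D}\exp(\eta Z\mathbf 1_G)\le\ell.$$
There are at most $T^2$ pairs $(z,\eta)$, and we take a union bound over them.

The event $G$ is the same for all pairs. By Markov's inequality, $\Pr[G^c\mid\mathcal D]\le1/(3T)$ except with probability $15T^2e^{-\ell}$. Since $\eta Z\le T$ by eq. (8), we then have
$$\mathbb E_{\mathcal D}[\eta Z]\le\ell+\tfrac13\le2\ell,\qquad \mathbb E_{\mathcal D}k(z)\ge\tfrac23\cdot\frac{c(z)}{1200}.$$
Now eq. (11) gives $X(z)\le3600\ell/(\eta c(z))=b(z)$. $\square$

**Lemma 3** *On the event of Lemma 2, $(1-\eta)\widehat V_\eta(s)\le V^{\hat\sigma_\eta}(s)$ for all $s$ and $\eta$.*

*Proof:* Put $D=U-\phi(u)$ and $D^-=W-\phi(w)$. By eq. (5),
$$D(z)=\frac1{n(z)}\sum_i\big[\xi_z(R_{z,i},Y_{z,i})+D^-(Y_{z,i})\big].$$
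We show $D\le X$ by backward induction. Consider an endpoint $y$ of a segment from $z$.

- If $y=\bot$, then $D^-(y)=0=X^-(y)$.
- If $y$ is a hub outside $\mathcal E$, then $D^-(y)=D(y)\le X^-(y)$.
- If the policy exits at $y$ and enters $z'$, then $z'$ is later than $z$, so $D(z')\le X(z')\le b(z')$. Hence $D^-(y)=D(z')-b(z')-b(y)\le X^-(y)$.

Thus $D(z)\le X(z)\le b(z)$. This says $U(z)-b(z)\le\phi(u(z))\le u(z)/(1-\eta)$. Apply it to the hub entered at $s$. If $\widehat V_\eta(s)=0$, the claim is trivial. $\square$

### A.3 COMPETING WITH A FIXED POLICY

**Lemma 4** *Fix $s$, $\eta$, and a stitched policy $\sigma$ with $\rho=\rho^\sigma(s)\le1/100$. With probability at least $1-T^2e^{-\ell}$,*
$$\widehat V_\eta(s)\ge(1-\eta)V^\sigma(s)-28\Lambda\rho/\eta.$$

*Proof:* **Step 1: truncation.** Extend the formula for $b$ to all nodes, so that $b>1$ outside $\mathcal J$. Charge $b$ at every entry and exit. Let $\sigma'$ follow $\sigma$, but abandon the episode just before the total toll would exceed one. Then $\sigma'$ enters and exits only at hubs.

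Let $R',C'\in[0,1]$ be its total reward and total toll. By eq. (7), every node satisfies $\min\{1,b(z)\}\le9\Lambda/(\eta\nu(z))$. Put $\tau=9\Lambda\rho/\eta$. Both $\mathbb EC'$ and the probability of abandoning are then at most $\tau$. Hence
$$\mathbb ER'\ge V^\sigma(s)-\tau,\qquad\mathbb EC'\le\tau. \tag{14}$$

**Step 2: coverage between stitches is automatic.** Let $p(z',z)$ be the probability that the node chain started at $z'$ visits $z$, with $p(z,z)=1$. The Markov property gives $\nu(z)\ge\nu(z')p(z',z)$. Every departure from $z$ is reached without stitching from the latest entry $z_j$. Therefore
$$\Pr[\sigma'\text{ departs from }z]\le\mathbb E\sum_{j\ge0}p(z_j,z)\le\nu(z)\,\mathbb E\sum_{j\ge0}\frac1{\nu(z_j)}\le\rho\,\nu(z). \tag{15}$$

**Step 3: artificial trajectories.** Run $q=\lfloor1/(100\rho)\rfloor\ge1/(200\rho)$ cyclic walkers with policy $\sigma'$. Let $A$ be their average of $R'-C'$.

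By (F1), given $\mathcal D$, each walker moves in the empirical model in which a departure from $z$ draws a uniform recorded segment. Eq. (5) is the dynamic program for reward minus tolls in this model. Abandoning cannot improve on it, because rewards and $U,W,\widehat V_\eta$ are nonnegative. Hence
$$\widehat V_\eta(s)\ge\mathbb E_{\mathcal D}A. \tag{16}$$

For $q$ independent true trajectories, eq. (15) bounds the mean number of departures from a hub by $\nu/100$. By eq. (6), except with probability $Te^{-\ell}$, every hub has at most $\nu/50+\ell\le n(z)$ departures. On this event the cyclic walkers are the true trajectories, by (F2).

For the true trajectories, eq. (6) gives two further bounds, each failing with probability at most $e^{-\ell}$. The average of $R'$ is at least $(1-\eta)\mathbb ER'-\ell/(\eta q)$. The average of $C'$ is at most $2\tau+\ell/q$. With eq. (14), we obtain
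$$\Pr[A<t]\le2Te^{-\ell},\qquad t\triangleq(1-\eta)V^\sigma(s)-3\tau-\frac{2\ell}{\eta q}.$$

By Markov's inequality, $\Pr[A<t\mid\mathcal D]\le1/N$ except with probability $2NTe^{-\ell}\le T^2e^{-\ell}$. We have $A\ge-1$ and $t\le1$, and eq. (1) gives $1/N\le\rho$. So eq. (16) yields
$$\widehat V_\eta(s)\ge t-2\rho\ge(1-\eta)V^\sigma(s)-(27\Lambda+400\ell+1)\rho/\eta.$$
The last coefficient is at most $28\Lambda$. $\square$

### A.4 PROOFS OF THEOREM 1 AND COROLLARY 1

*Proof of Theorem 1:* Point 1 is Lemma 3.

For point 2, fix $s$ and $\sigma$, and write $V=V^\sigma(s)$ and $x=\Lambda\rho^\sigma(s)$. If $V\le289x$, then eq. (4) follows from $\underline V\ge0$.

Otherwise $\rho^\sigma(s)<1/100$. Since $x\ge\Lambda/N$, the interval $[3\sqrt{x/V},\,6\sqrt{x/V}]$ lies in $[1/N,1/2]$, and so contains a grid value $\eta$. By Lemma 4, except with probability $T^2e^{-\ell}$,
$$\underline V(s)\ge V-2\eta V-28x/\eta\ge V-17\sqrt{xV}.$$

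Let $\Gamma(s)$ be the supremum over $\sigma$ of the right side of eq. (4). It is not random. Applying the last bound along a maximizing sequence, and using continuity of probability, gives $\Pr[\underline V(s)<\Gamma(s)]\le T^2e^{-\ell}$. If $\Gamma(s)>0$, some node at $s$ has traffic above one. By eq. (1), there are at most $T$ such states.

Including the count events for both batches, the total failure probability is at most $(10T+18T^2+T^3)e^{-\ell}\le\delta$. $\square$

*Proof of Corollary 1:* Use $V^\sigma\le1$ in eq. (4). In point 1, $\rho\le2K/n$. In point 2, enter $(s,m)$ and never exit. In point 3, force $\pi(x)$ at each $x\in\mathcal C$. Such a state contributes at most $2d^\pi(x)/(Nd^{\pi_1}(x,\pi(x)))\le2C^*/N$ to eq. (3). If $s\notin\mathcal C$, the first entry adds $1/N$. $\square$

### A.5 PROOF OF THEOREM 2

*Proof:* 1) The states are $s_1,\dots,s_{K+1}$, and the start is $s_1$. The actions are $1,\dots,B$ and *quit*. Quitting, or taking any action at $s_{K+1}$, ends the episode without reward. Put
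$$p_j=\frac1{2n_j\rho_0},\qquad\epsilon=\tfrac13\min\{1,\sqrt{\rho_0\ln B}\},$$
so that $\sum_jp_j=1/2$. Draw $a_1^*,\dots,a_K^*$ independently and uniformly from $\{1,\dots,B\}$.

At $s_j$, action $a$ moves to $s_{j+1}$ without reward with probability $1-p_j$. Otherwise it ends the episode with a Bernoulli reward of mean $\frac12+\epsilon\mathbf 1\{a=a_j^*\}$. The behavioral policy $\pi_{j,a}$ plays $a$ at $s_j$ and quits elsewhere. Each batch has $n_j$ rollouts of $\pi_{j,a}$ from $s_j$.

An optimal policy enters $\pi_{j,a_j^*}$ at $s_j$, where the traffic is $n_j$. For $j<K$ it exits at $s_{j+1}$, where the traffic is at least $n_j/2$. Its resistance lies in $[\rho_0,3\rho_0]$.

Let $\hat a_j$ be the action that the learned policy plays at $s_j$ when chance has not ended the episode. Set $\hat a_j$ to *quit* if it quit earlier. Since $\prod_{i<j}(1-p_i)\ge\frac12$, the expected regret is at least $\frac\epsilon2\sum_jp_j\Pr[\hat a_j\ne a_j^*]$.

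Fix $j$ and condition on the other $a_i^*$. Let $P_0$ be the law of the data when all means at $s_j$ equal $\frac12$. Let $L_a$ be the likelihood ratio of the case $a_j^*=a$ with respect to $P_0$. Then
$$\mathbb E_0L_a^2=(1+4p_j\epsilon^2)^{2n_j}\le e^{4\epsilon^2/\rho_0}\le\sqrt B.$$
Two applications of the Cauchy–Schwarz inequality give
$$\Pr[\hat a_j=a_j^*]=\frac1B\sum_a\mathbb E_0\big[L_a\mathbf 1\{\hat a_j=a\}\big]\le\frac{B^{1/4}}B\sum_a\sqrt{P_0[\hat a_j=a]}\le B^{-1/4}<0.85.$$
The expected regret is therefore at least $0.15\epsilon/4$, which is the stated bound.

2) Take an integer $J\ge2/\zeta$ and put $\epsilon=1/(10\sqrt n)$. The start state leads uniformly to one of $s_1,\dots,s_J$. At $s_i$, action *cash* pays $\frac12$. Action *gamble* pays a Bernoulli reward of mean $\frac12+\theta_i\epsilon$, where the $\theta_i$ are independent uniform signs. Both end the episode.

Policy $\pi_1$ gambles and has $nJ$ rollouts per batch from the start. Policy $\pi_2$ takes the cash and has $J$ rollouts per batch from each $s_i$. An optimal policy starts with $\pi_1$ and changes to $\pi_2$ when $\theta_i=-1$. Its entry terms total at most $2/J$, and its exits have traffic $n$.

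The data laws before and after flipping $\theta_i$ have Kullback–Leibler divergence at most $2n\cdot4\epsilon^2/(\frac14-\epsilon^2)\le\frac13$. By Pinsker's inequality, their total variation distance is below $\frac12$. Any learner thus chooses wrongly at $s_i$ with probability at least $\frac14$, and each wrong choice loses $\epsilon$. $\square$

### A.6 PROOF OF THEOREM 3

*Proof:* The states are $1,\dots,H$. Action *safe* advances without reward. Action *risky* ends the episode without reward with probability $1/H$, and otherwise advances with reward $1/(10H)$. Advancing from state $H$ ends the episode and pays a further $\frac12$. One behavioral policy always plays safe and the other always plays risky.

The safe policy has value $\frac12$ everywhere. It is optimal, since $(1-\frac1H)(\frac12+\frac1{10H})<\frac12$.

Since $(1-1/H)^H\ge\frac14$, some risky rollout survives to the end with probability at least $1-(3/4)^n$. Every state-action pair then has data. The MDP is acyclic, so eq. (2) converges to a unique fixed point $Q$.

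Put $V(t)=\max_aQ(t,a)$, and let $V(H+1)=\frac12$ stand for the final payment. The one-step target gives $V(t)\ge Q(t,\text{safe})\ge V(t+1)$, so $V$ is nonincreasing. Every target for the safe action equals $V(t')$ for some $t'>t$. Hence $Q(t,\text{safe})=V(t+1)$.

At every state where no risky rollout failed, the one-step target gives $Q(t,\text{risky})\ge V(t+1)+1/(10H)$. There are at least $H-n\ge H/2$ such states, and the greedy policy plays risky in all of them. Its value is at most $\frac1{10}+\frac12e^{-1/2}<0.41$. $\square$
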